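# The Price of Linear Fusion in Gaussian Distributed Detection: A Sharp Bound Valid at Every SNR

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a fusion center that must decide between two Gaussian hypotheses with arbitrary means and nonsingular covariances. We ask by what factor the error probabilities of the best linear fusion rule can exceed those of the likelihood-ratio test (LRT). Let δ be the total variation distance between the hypotheses after their means are removed. We prove that a single deterministic linear rule comes within the factor 1/(1−δ) of both the false-alarm and the miss probability of the LRT, provided that the two inflated values are at most 1/2. For the Bayes risk, the same factor holds for all priors. It does not depend on the signal-to-noise ratio (SNR), and it is the best possible factor for every δ. For the minimax error, we also find the exact loss factor at high SNR and show that it is a lower bound at every nonzero SNR.**

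***Index Terms*—Distributed detection, hypothesis testing, linear fusion, steepest descent, total variation distance.**

## I. Introduction

When $N$ sensors report jointly Gaussian statistics, the optimal fusion rule is a quadratic likelihood-ratio test (LRT). A weighted sum of the reports is cheaper to compute and easier to calibrate. Quan, Ma, Cui, and Sayed [1], following [2], studied how to choose the weights under the Neyman–Pearson criterion. From plotted operating characteristics, they concluded that linear fusion is comparable to the LRT when the SNR is high enough or the two covariances are close. Their case for linear fusion, however, involves error probabilities below $10^{-5}$, where the LRT is costly to simulate. At that level, curves that look identical can hide a large ratio of errors. This raises a question: *for given covariances, how large can the ratio be, over all means and operating points?*

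The optimal linear rules were described by Anderson and Bahadur [3], and Chernoff [4] compared their separation measure with the error exponent of the LRT. Linear and quadratic discriminants have also been studied through simulation [5], asymptotic expansions [6], and perturbation bounds on the excess error [7]. Two elementary nonasymptotic comparisons are available. Replacing one covariance by the other gives an additive bound of order δ, which says nothing about errors much smaller than δ. The Bhattacharyya bounds [8] control the minimax linear error by a multiple of the *square root* of the LRT error. We know of no earlier explicit bound on the ratio that is uniform in the means.

In this correspondence, we show that the ratio is at most $1/(1-\delta)$, and that no smaller function of δ will do. The bound holds for every Bayes risk. It also holds for the two error probabilities simultaneously whenever their inflated values are at most 1/2. We then show that a high SNR generally does not bring the ratio down to one, and we compute its limit for the minimax error.

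The proof splits the likelihood ratio, in distribution, into a covariance factor and an independent mean factor. The latter is built from noncentral chi-squared variables with zero degrees of freedom [11]. The main step shows that linear fusion is at least as good as the optimal test based on the mean factor. It uses a steepest-descent representation, as in [12], together with Craig's formula [13] and a root-selection argument familiar from free convolution [14]. Inequalities of a related kind, which compare the tails of particular scalar laws with normal tails, appear in [15], [16].

*Notation:* $Q$ is the standard normal tail function, $i=\sqrt{-1}$, and $1\{\cdot\}$ is an indicator. We write $\mathbf A\succ\mathbf B$ when $\mathbf A-\mathbf B$ is positive definite.

## II. System Model

The fusion center receives $\mathbf u\in\mathbb R^N$, where

$$\mathbf u\sim\mathcal N(\boldsymbol\mu_j,\boldsymbol\Sigma_j)\ \text{ under }\mathcal H_j,\qquad \boldsymbol\Sigma_j\succ\mathbf 0,\quad j=0,1. \tag{1}$$

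Put $\boldsymbol\mu=\boldsymbol\mu_1-\boldsymbol\mu_0$. Let $p_j$ be the density of $\mathbf u$ under $\mathcal H_j$, and let $q_j$ be that of $\mathcal N(\mathbf 0,\boldsymbol\Sigma_j)$. We measure the covariance mismatch by

$$\delta=1-\int\min(q_0,q_1)\in[0,1). \tag{2}$$

This quantity is at most $\frac32\|\boldsymbol\Sigma_0^{-1/2}\boldsymbol\Sigma_1\boldsymbol\Sigma_0^{-1/2}-\mathbf I\|_F$ [9, Th. 1.1], and it can be approximated efficiently [10].

### A. Likelihood-Ratio Test

A test, possibly randomized, has false-alarm probability $P_f$ and miss probability $P_m=1-P_d$. For weights $c_0,c_1>0$, an LRT minimizes the risk $c_0P_f+c_1P_m$, and the minimum is

$$R(c_0,c_1)=\int\min(c_0p_0,c_1p_1). \tag{3}$$

### B. Linear Fusion

A linear rule decides $\mathcal H_1$ when $\mathbf w^T\mathbf u\ge\gamma$, where $\mathbf w\ne\mathbf 0$. With $\sigma_j(\mathbf w)=(\mathbf w^T\boldsymbol\Sigma_j\mathbf w)^{1/2}$, its errors satisfy

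$$P_f=Q(x),\qquad P_m=Q(y),\qquad x\sigma_0(\mathbf w)+y\sigma_1(\mathbf w)=\boldsymbol\mu^T\mathbf w. \tag{4}$$

We call $(x,y)$ the margins of the rule. Each pair satisfying the last equation corresponds to one threshold γ. Let $R_{\rm lin}(c_0,c_1)$ be the infimum of the risk over linear rules. Letting $\gamma\to\pm\infty$ shows that $R_{\rm lin}\le\min(c_0,c_1)$. The design problem of [1] is

$$\beta_{\rm lin}(\varepsilon)=\min_{\mathbf w,\gamma}P_m\quad\text{s.t.}\quad P_f\le\varepsilon. \tag{5}$$

We write $\beta_{\rm LRT}(\varepsilon)$ for the corresponding minimum over all tests.

For complex $z$, define

$$\boldsymbol\Sigma(z)=z\boldsymbol\Sigma_0+(1-z)\boldsymbol\Sigma_1,\qquad h(z)=z(1-z)\,\boldsymbol\mu^T\boldsymbol\Sigma(z)^{-1}\boldsymbol\mu. \tag{6}$$

The set $J=\{s\in\mathbb R:\boldsymbol\Sigma(s)\succ\mathbf 0\}$ is an open interval containing $[0,1]$. For $\boldsymbol\mu\ne\mathbf 0$ and $s\in J$, the choice

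$$\mathbf w_s=\boldsymbol\Sigma(s)^{-1}\boldsymbol\mu,\qquad x_s=s\,\sigma_0(\mathbf w_s),\qquad y_s=(1-s)\,\sigma_1(\mathbf w_s) \tag{7}$$

satisfies (4) and so defines a linear rule. These are the rules of [3]. We need their optimality in the following form, which says that (7) solves (5) for $\varepsilon=Q(x_s)$.

*Lemma 1:* Let $\boldsymbol\mu\ne\mathbf 0$ and $s\in J$. Then $x_s+y_s>0$, and

$$\boldsymbol\mu^T\mathbf w\le x_s\sigma_0(\mathbf w)+y_s\sigma_1(\mathbf w)\quad\text{for all }\mathbf w\in\mathbb R^N. \tag{8}$$

*Proof:* See Appendix A. ■

## III. The Largest Possible Loss

### A. Separating the Means From the Covariances

*Lemma 2:* There is a random variable $L>0$ with $\mathbb E L^z=e^{-h(z)/2}$ whenever $\operatorname{Re}z\in J$. In particular, $\mathbb EL=1$. With $F(c_0,c_1)=\mathbb E\min(c_0,c_1L)$, we have

$$R(c_0,c_1)=\int F\big(c_0q_0(\boldsymbol\xi),c_1q_1(\boldsymbol\xi)\big)\,d\boldsymbol\xi\ \ge\ (1-\delta)F(c_0,c_1). \tag{9}$$

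*Proof:* See Appendix A. ■

Thus $F$ is the Bayes risk of an auxiliary detection problem whose likelihood ratio is $L$. The next lemma shows that no test in that problem can improve on a rule (7).

*Lemma 3:* Let $\boldsymbol\mu\ne\mathbf 0$, $s\in J$, $c_0=e^{x_s^2/2}$, and $c_1=e^{y_s^2/2}$. Then

$$F(c_0,c_1)\ge c_0Q(x_s)+c_1Q(y_s). \tag{10}$$

*Proof:* See Appendix B. ■

By (9) and (10), with these weights, every test based on $\mathbf u$ obeys

$$c_0P_f+c_1P_m\ge(1-\delta)\big[c_0Q(x_s)+c_1Q(y_s)\big]. \tag{11}$$

### B. Main Results

*Theorem 1:* Let $a,b\in(0,1)$. If $\boldsymbol\Sigma_1\succ\boldsymbol\Sigma_0$, assume $a\le1/2$. If $\boldsymbol\Sigma_0\succ\boldsymbol\Sigma_1$, assume $b\le1/2$. Suppose that some test achieves

$$P_f\le(1-\delta)a,\qquad P_m\le(1-\delta)b.$$

Then some deterministic linear rule achieves $P_f\le a$ and $P_m\le b$.

*Proof:* See Appendix C. ■

In terms of (5), this gives

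$$\beta_{\rm lin}(\varepsilon)\le\frac{\beta_{\rm LRT}\big((1-\delta)\varepsilon\big)}{1-\delta} \tag{12}$$

whenever $0<\varepsilon\le1/2$ and the right side is at most 1/2. The Bayesian version needs no side conditions.

*Theorem 2:* For all $c_0,c_1>0$,

$$(1-\delta)R_{\rm lin}(c_0,c_1)\le\int R_{\rm lin}\big(c_0q_0(\boldsymbol\xi),c_1q_1(\boldsymbol\xi)\big)\,d\boldsymbol\xi\le R(c_0,c_1). \tag{13}$$

*Proof:* See Appendix C. ■

The middle term has an operational meaning. Give the fusion center one independent zero-mean sample $\boldsymbol\xi$ with the covariance of the true hypothesis, and let it choose $(\mathbf w,\gamma)$ after seeing $\boldsymbol\xi$. The middle term is the infimum of its risk. One such sample therefore makes up for everything that linear fusion loses.

*Theorem 3:* The factor $1/(1-\delta)$ is sharp in the following senses.

i) For every $\delta\in[0,1)$, there is a two-sensor model in which some test has $P_f=P_m=(1-\delta)/2$, while every linear rule has $\max(P_f,P_m)\ge1/2$.

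ii) For any fixed covariances, the supremum of $R_{\rm lin}/R$ over the means and weights is at least $(1-\delta/2)/(1-\delta)$. Over all models with a given δ, the supremum equals $1/(1-\delta)$.

*Proof:* Take $\boldsymbol\mu_0=\boldsymbol\mu_1=\mathbf 0$.

For i), let $\boldsymbol\Sigma_0=\operatorname{diag}(\kappa,1)$ and $\boldsymbol\Sigma_1=\operatorname{diag}(1,\kappa)$ with $\kappa\ge1$. The test $|u_2|>|u_1|$ minimizes $P_f+P_m$, and each of its errors equals $(2/\pi)\arctan\kappa^{-1/2}$. This number is therefore $(1-\delta)/2$, and δ takes every value in $[0,1)$. By (4), no linear rule has two positive margins.

For ii), note that $R(1,1)=1-\delta$. Let $\delta_1\le\delta$ be the largest total variation distance between the two laws of $\mathbf w^T\mathbf u$, over all $\mathbf w$. These laws are symmetric about zero, so their masses on a half-line differ by at most $\delta_1/2$. Hence $R_{\rm lin}(1,1)\ge1-\delta_1/2$, which proves the first claim.

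Now take $\boldsymbol\Sigma_1=\kappa_N\boldsymbol\Sigma_0$, with $\kappa_N\ge1$ chosen to keep δ fixed as $N\to\infty$. Then $\kappa_N\to1$, since otherwise the law of large numbers would force $\delta\to1$ along a subsequence. Thus $\delta_1\to0$. Together with Theorem 2, this proves the second claim. ■

## IV. The Loss That Remains at High SNR

For $\mathbf w\ne\mathbf 0$ and $0<s<1$, define

$$\Gamma(\mathbf w,s)=\left[\frac{\det\boldsymbol\Sigma(s)}{(\det\boldsymbol\Sigma_0)^{s}(\det\boldsymbol\Sigma_1)^{1-s}}\cdot\frac{\mathbf w^T\boldsymbol\Sigma_0\boldsymbol\Sigma(s)^{-1}\boldsymbol\Sigma_1\mathbf w}{\sigma_0(\mathbf w)^{2(1-s)}\sigma_1(\mathbf w)^{2s}}\right]^{1/2}. \tag{14}$$

Appendix D shows that $\Gamma\ge1$, with strict inequality whenever $\boldsymbol\Sigma_1-\boldsymbol\Sigma_0$ has rank at least three. Let $P_{\rm lin}$ and $P_{\rm LRT}$ be the smallest values of $\max(P_f,P_m)$ over linear rules and over all tests, respectively.

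*Theorem 4:*

i) Consider any linear rule with weights $\mathbf w$ and margins $(x,y)$. Put $\lambda=-Q'/Q$ and

$$\omega_0=\frac{\lambda(x)}{\sigma_0(\mathbf w)},\qquad \omega_1=\frac{\lambda(y)}{\sigma_1(\mathbf w)},\qquad s=\frac{\omega_0}{\omega_0+\omega_1}.$$

Then some test has $P_f\le Q(x)/\Gamma(\mathbf w,s)$ and $P_m\le Q(y)/\Gamma(\mathbf w,s)$.

ii) Let $\boldsymbol\mu\ne\mathbf 0$, let $s_*$ maximize $h$ on $[0,1]$, and put $\Gamma_*=\Gamma(\mathbf w_{s_*},s_*)$. Then

$$\Gamma_*\le\frac{P_{\rm lin}}{P_{\rm LRT}}\le\frac1{1-\delta}. \tag{15}$$

If $\boldsymbol\mu$ is replaced by $r\boldsymbol\mu$ with $r>0$, neither bound changes, and the ratio tends to $\Gamma_*$ as $r\to\infty$.

*Proof:* See Appendix D. ■

## V. Numerical Results

Consider $\boldsymbol\Sigma_1=\kappa\boldsymbol\Sigma_0$ with $\kappa>1$. The case $N=2$ is the model of [1, Fig. 2]. Here $s_*=\sqrt\kappa/(1+\sqrt\kappa)$. With $\chi=N\kappa\ln\kappa/(\kappa-1)$, we obtain

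$$\Gamma_*=\kappa^{\frac{(N-1)(\sqrt\kappa-1)}{4(\sqrt\kappa+1)}},\qquad \delta=\Pr\big(\chi/\kappa<W_N<\chi\big), \tag{16}$$

where $W_N$ is chi-squared with $N$ degrees of freedom. The table evaluates (16). For every $\boldsymbol\mu\neq\mathbf 0$, the ratio $P_{\rm lin}/P_{\rm LRT}$ lies between the last two columns, up to rounding.

| $N$ | $\kappa$ | $\delta$ | $\Gamma_*$ | $1/(1-\delta)$ |
|---|---|---|---|---|
| 2 | 1.5 | 0.148 | 1.01 | 1.17 |
| 2 | 2 | 0.250 | 1.03 | 1.33 |
| 2 | 4 | 0.472 | 1.12 | 1.90 |
| 10 | 2 | 0.553 | 1.31 | 2.23 |
| 10 | 4 | 0.868 | 2.83 | 7.56 |

For example, take $N=2$ and $\kappa=2$. If the LRT achieves $(P_f,P_m)=(3\times10^{-6},\,3\times10^{-9})$, then Theorem 1 guarantees a linear rule achieving $(4\times10^{-6},\,4\times10^{-9})$. On the other hand, $\Gamma_*$ grows exponentially with $N$ for fixed κ. Adding sensors can therefore bring the two operating characteristics together on a linear scale while the ratio of the errors diverges.

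## VI. Conclusion

For Gaussian hypotheses, the distance δ between the centered distributions determines the worst-case ratio of the linear and optimal Bayes risks to within a factor of two. The upper bound $1/(1-\delta)$ is sharp for every δ. It also applies to both Neyman–Pearson errors at once under the side conditions of Theorem 1; we do not know whether those conditions can be dropped. For the minimax error, raising the SNR brings the loss to the explicit constant $\Gamma_*$ and never below it.

## Appendix A: Proofs of Lemmas 1 and 2

An invertible linear change of coordinates preserves the class of linear rules and all error probabilities. Throughout the appendices, we may therefore assume that

$$\boldsymbol\Sigma_0=\operatorname{diag}(t_k),\qquad\boldsymbol\Sigma_1=\operatorname{diag}(1-t_k),\qquad\boldsymbol\mu=(m_k),$$

with $0<t_k<1$. Put $g_k=2t_k-1$. The diagonal entries of $\boldsymbol\Sigma(z)$ are $D_k(z)=1-t_k+g_kz$. For fixed $s\in J$, clearing denominators in each coordinate gives

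$$G(z):=h(z)-(1-z)x_s^2-zy_s^2=-(z-s)^2\sum_k\frac{m_k^2t_k(1-t_k)}{D_k(s)^2D_k(z)}. \tag{17}$$

In particular, $h'(s)=y_s^2-x_s^2$, and $h$ is strictly concave on $J$ when $\boldsymbol\mu\ne\mathbf 0$.

*Proof of Lemma 1:* Let $\mathbf w\neq\mathbf 0$, $A_j=\sigma_j(\mathbf w_s)$, and $B_j=\sigma_j(\mathbf w)$. The left side of (8) is $\mathbf w_s^T\boldsymbol\Sigma(s)\mathbf w$, and the right side is $S=sA_0B_0+(1-s)A_1B_1$.

For $0\le s\le1$, apply the Cauchy–Schwarz inequality to $\boldsymbol\Sigma_0$ and $\boldsymbol\Sigma_1$ separately. In this case $x_s+y_s>0$ is clear.

For $s>1$, the condition $\boldsymbol\Sigma(s)\succ\mathbf 0$ gives $sA_0^2>(s-1)A_1^2$ and $sB_0^2>(s-1)B_1^2$. Hence $S>0$ and $sA_0>(s-1)A_1$, and the latter says that $x_s+y_s>0$. Moreover,

$$S^2-\big(\mathbf w_s^T\boldsymbol\Sigma(s)\mathbf w_s\big)\big(\mathbf w^T\boldsymbol\Sigma(s)\mathbf w\big)=s(s-1)(A_0B_1-A_1B_0)^2\ge0.$$

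The Cauchy–Schwarz inequality for $\boldsymbol\Sigma(s)$ now gives (8). The case $s<0$ is symmetric. ■

*Proof of Lemma 2:* Let $L=\prod_kL_k$ with independent factors. If $g_k=0$, take $\ln L_k\sim\mathcal N(-m_k^2,2m_k^2)$. Otherwise take

$$\ln L_k=\frac{m_k^2}{2g_k}-\frac{g_k}{1-t_k}S_k,$$

where $S_k$ is a sum of independent unit exponential variables whose number is Poisson with mean $m_k^2t_k/(2g_k^2)$. For $\operatorname{Re}z\in J$,

$$\mathbb EL_k^z=\exp\left[\frac{m_k^2z}{2g_k}+\frac{m_k^2t_k}{2g_k^2}\left(\frac{1-t_k}{D_k(z)}-1\right)\right]=\exp\left[-\frac{m_k^2z(1-z)}{2D_k(z)}\right].$$

The last expression is also correct for $g_k=0$. Thus $\mathbb EL^z=e^{-h(z)/2}$.

For $A,B>0$ and $0<\alpha<1$, the residue theorem gives

$$\min(A,B)=\frac1{2\pi i}\int_{\operatorname{Re}z=\alpha}\frac{A^{1-z}B^z}{z(1-z)}\,dz. \tag{18}$$

Completing the square for real $z$ and continuing analytically gives, for $0<\operatorname{Re}z<1$,

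$$\int p_0^{1-z}p_1^z=M(z)e^{-h(z)/2},\qquad M(z):=\int q_0^{1-z}q_1^z. \tag{19}$$

Insert (18) into (3) and into $\mathbb E\int\min(c_0q_0,c_1Lq_1)$. The integrals converge absolutely, and they coincide by (19). This proves the equality in (9). The inequality follows from

$$\min(c_0q_0,c_1Lq_1)\ge\min(q_0,q_1)\min(c_0,c_1L).\qquad■$$

## Appendix B: Proof of Lemma 3

Write $x=x_s$ and $y=y_s$. Coordinates with $m_k=0$ affect neither side of (10), so we delete them. We may also assume that some $t_k$ equals 1/2. To see this, append such a coordinate and let its mean difference tend to zero. The margins converge, and the extra factor of $L$ tends to one in probability. Hence (10) passes to the limit by bounded convergence.

*Step 1: The steepest-descent path.* Put

$$\zeta=\frac1{s-z},\qquad\eta_k=\frac{g_k}{D_k(s)},\qquad\rho_k=\frac{m_k^2t_k(1-t_k)}{D_k(s)^3}>0.$$

The map $z\mapsto\zeta$ preserves the upper half-plane, and some $\eta_k$ is zero. By (17), the equation $G(z)=v^2$ becomes

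$$\Phi(\zeta):=v^2\zeta+\sum_k\frac{\rho_k}{\zeta-\eta_k}=0. \tag{20}$$

We claim that, for each $v>0$, exactly one root of (20) satisfies

$$\operatorname{Im}\zeta\ge0,\qquad\sum_k\frac{\rho_k}{|\zeta-\eta_k|^2}\le v^2. \tag{21}$$

If (20) has a nonreal root, taking imaginary parts shows that it or its conjugate satisfies (21). Suppose instead that all roots $\zeta_l$ are real and violate (21). Then $\Phi'(\zeta_l)<0$ for all $l$, so the roots are simple and

$$\frac1{\Phi(\zeta)}=\sum_l\frac1{\Phi'(\zeta_l)(\zeta-\zeta_l)}.$$

Multiplying by ζ and letting $\zeta\to\infty$ gives $v^{-2}<0$, a contradiction. This proves existence.

If two distinct roots $\zeta_1,\zeta_2$ satisfy (21), subtracting their equations gives $v^2=\sum_k\rho_k/[(\zeta_1-\eta_k)(\zeta_2-\eta_k)]$. It follows that

$$\sum_k\rho_k\left|\frac1{\zeta_1-\eta_k}-\frac1{\bar\zeta_2-\eta_k}\right|^2\le v^2+v^2-2v^2=0.$$

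Thus $\zeta_1=\bar\zeta_2$, so both are real and equal. This proves uniqueness.

By (20), (21), and the Cauchy–Schwarz inequality, the selected root obeys

$$|\zeta(v)-\eta_k|\ge\sqrt{\rho_k}/v,\qquad|\zeta(v)|\le\Big(\sum_k\rho_k\Big)^{1/2}\Big/v.$$

Compactness and uniqueness imply that $\zeta(v)$ is continuous. Since some $\eta_k$ is zero, the path $z(v)=s-1/\zeta(v)$ is finite, and $|z(v)-s|$ lies between two positive multiples of $v$. Thus the path starts at $s$ and runs to infinity in the closed upper half-plane. It is algebraic, hence locally rectifiable.

For $v>0$, the path avoids the poles of $G$. It also avoids $J$, where $G\le0$. Finally, $G(z)=-\rho_*z^2+O(|z|)$ at infinity, where $\rho_*=\sum_{\eta_k=0}\rho_k>0$. Therefore $z(v)=iv/\sqrt{\rho_*}+O(1)$.

*Step 2: Both sides of (10) as averages of angles.* Let $\Lambda(z)=\ln\frac z{1-z}$ on the closed upper half-plane, with $0\le\operatorname{Im}\Lambda\le\pi$. On the real axis, $\operatorname{Im}\Lambda$ is zero inside $(0,1)$ and π outside $[0,1]$. Since $c_0^{1-z}c_1^z\,\mathbb EL^z=e^{-G(z)/2}$, formula (18), conjugate symmetry, and integration by parts give

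$$F(c_0,c_1)=\frac1\pi\operatorname{Im}\int_{1/2}^{1/2+i\infty}e^{-G/2}\,d\Lambda=-\frac1\pi\operatorname{Im}\int_{1/2}^{1/2+i\infty}\Lambda\,d\big(e^{-G/2}\big).$$

Deform the ray into the real segment from 1/2 to $s$, followed by the path $z(v)$. The integrand is holomorphic in the open upper half-plane and has Gaussian decay in vertical strips. Both contours avoid the poles of $G$, and the singularities at 0 and 1 are only logarithmic. The deformation is therefore valid.

Put $\theta(v)=\operatorname{Im}\Lambda(z(v))$. Using $G(s)=0$, $G(0)=-x^2$, and $G(1)=-y^2$, we find

$$F(c_0,c_1)=(c_0-1)1\{x<0\}+(c_1-1)1\{y<0\}+\frac1\pi\int_0^\infty\theta(v)\,ve^{-v^2/2}dv. \tag{22}$$

The first two terms come from the real segment when $s<0$ and when $s>1$, respectively.

For $x>0$, Craig's formula [13] can be written as

$$e^{x^2/2}Q(x)=\frac1\pi\int_0^\infty\frac{x\,e^{-v^2/2}}{x^2+v^2}\,dv.$$

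Integrating by parts, and using $Q(x)=1-Q(-x)$ for negative $x$, we obtain for every real $x$

$$e^{x^2/2}Q(x)=(e^{x^2/2}-1)1\{x<0\}+\frac1\pi\int_0^\infty\arg(x+iv)\,ve^{-v^2/2}dv. \tag{23}$$

By (22) and (23), it suffices to prove that, for all $v>0$,

$$\theta(v)\ge\varphi:=\arg(x+iv)+\arg(y+iv).$$

*Step 3: Comparing the angles.* The product $(x+iv)(y+iv)$ has imaginary part $v(x+y)$, which is positive by Lemma 1. Hence $0<\varphi<\pi$. If $z=z(v)$ is real, it lies outside $J$, so $\theta=\pi$ and we are done.

Otherwise, define a *real* weight vector by $w_k=m_k/|D_k(z)|$, and put

$$A=\sigma_0(\mathbf w),\quad B=\sigma_1(\mathbf w),\quad X=|z|A,\quad Y=|1-z|B.$$

Then $\sum_km_k^2/D_k(z)=\bar zA^2+(1-\bar z)B^2$, so $h(z)=(1-z)X^2+zY^2$. The equation $G(z)=v^2$ now reads

$$(1-z)(X^2-x^2)+z(Y^2-y^2)=v^2.$$

Because $z$ is not real, this forces $X=|x+iv|$ and $Y=|y+iv|$. Applying (8) to $\mathbf w$, we get

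$$\begin{aligned}|AXe^{i\theta}+BY|&=\Big|\sum_k\frac{m_k^2}{D_k(z)}\Big|\le\boldsymbol\mu^T\mathbf w\le xA+yB\\&\le|A(x+iv)+B(y-iv)|=|AXe^{i\varphi}+BY|.\end{aligned}$$

Thus $\cos\theta\le\cos\varphi$, and so $\theta\ge\varphi$. ■

## Appendix C: Proofs of Theorems 1 and 2

*Proof of Theorem 1:* First suppose that all $m_k\ne0$. By (11), for each $s\in J$ and the corresponding weights,

$$c_0\,[a-Q(x_s)]+c_1\,[b-Q(y_s)]\ge0. \tag{24}$$

Hence $J$ is the union of the relatively closed sets

$$\mathcal A=\{s:Q(x_s)\le a\},\qquad\mathcal B=\{s:Q(y_s)\le b\}.$$

Since $J$ is connected, these sets intersect if both are nonempty. Any common point gives the required rule.

If $\boldsymbol\Sigma_1\succ\boldsymbol\Sigma_0$, then $a\le1/2=Q(x_0)$, and (24) shows that $0\in\mathcal B$. Otherwise the largest $t_k$ is at least 1/2. For that index and $s<0$ in $J$,

$$y_s\ge(1-s)\sqrt{1-t_k}\,|m_k|/D_k(s).$$

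As $s\downarrow\inf J$, either $D_k(s)\to0$, or $D_k\equiv1/2$ and $s\to-\infty$. In both cases $y_s\to\infty$, so $\mathcal B$ is nonempty. Exchanging the hypotheses shows that $\mathcal A$ is nonempty.

If some $m_k$ vanish, perturb one mean so that none does. Move only $\boldsymbol\mu_1$ when $\boldsymbol\Sigma_1\succ\boldsymbol\Sigma_0$, and only $\boldsymbol\mu_0$ otherwise. The error that is subject to a side condition is then unchanged. As the perturbation shrinks, the given test satisfies the hypotheses with some $(a_n,b_n)\to(a,b)$. Normalize the resulting linear rules by $\|\mathbf w_n\|=1$. Their thresholds are bounded because $a,b<1$, and a convergent subsequence yields the required rule. ■

*Proof of Theorem 2:* The first inequality in (13) follows from (2), because $R_{\rm lin}$ is homogeneous of degree one and nondecreasing in each argument. For the second, by (9) it suffices to show that $R_{\rm lin}\le F$ for all weights.

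If $\boldsymbol\mu=\mathbf 0$, then $F=\min(c_0,c_1)\ge R_{\rm lin}$. Otherwise delete the coordinates with $m_k=0$, which preserves $F$ and cannot decrease $R_{\rm lin}$. Put $\tau=\ln(c_1/c_0)$. If $h'(s)=2\tau$ for some $s\in J$, then $(c_0,c_1)$ is proportional to $(e^{x_s^2/2},e^{y_s^2/2})$, and Lemma 3 applies.

Suppose next that $h'>2\tau$ throughout $J$. Since $h\to-\infty$ at any finite endpoint of $J$, we must have $\sup J=\infty$. Then

$$\mathbb E(c_1L/c_0)^s=e^{s\tau-h(s)/2}\le1\quad\text{for all }s>0.$$

Hence $c_1L\le c_0$ almost surely, and $F=c_1\ge R_{\rm lin}$. If $h'<2\tau$ throughout $J$, the same argument with $s\to-\infty$ gives $F=c_0\ge R_{\rm lin}$. ■

## Appendix D: Proof of Theorem 4

*Part i):* For $N=1$ we have $\Gamma=1$, so let $N\ge2$. Let the columns of $\mathbf V$ be an orthonormal basis of $\mathbf w^\perp$. Given $T=\mathbf w^T\mathbf u$, the vector $\mathbf V^T\mathbf u$ is Gaussian under $\mathcal H_j$, with inverse covariance $\mathbf V^T\boldsymbol\Sigma_j^{-1}\mathbf V$. Let $\tilde q_j$ be the centered version of its density. We use the identities

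$$\det(\mathbf V^T\mathbf P\mathbf V)=\det\mathbf P\cdot\frac{\mathbf w^T\mathbf P^{-1}\mathbf w}{\|\mathbf w\|^2}\quad(\mathbf P\succ\mathbf 0),$$

$$(1-s)\boldsymbol\Sigma_0^{-1}+s\boldsymbol\Sigma_1^{-1}=\boldsymbol\Sigma_1^{-1}\boldsymbol\Sigma(s)\boldsymbol\Sigma_0^{-1}.$$

Gaussian integration then gives

$$\int\tilde q_0^{\,1-s}\tilde q_1^{\,s}=1/\Gamma(\mathbf w,s).$$

By Hölder's inequality, $\Gamma\ge1$. Equality requires $\mathbf V^T(\boldsymbol\Sigma_0^{-1}-\boldsymbol\Sigma_1^{-1})\mathbf V=\mathbf 0$, and hence $\operatorname{rank}(\boldsymbol\Sigma_1-\boldsymbol\Sigma_0)\le2$.

Consider an auxiliary observer who sees $T$ and an independent sample from $\tilde q_j$. Let ℓ be the value of $\ln(\tilde q_1/\tilde q_0)$ at that sample. The observer decides $\mathcal H_1$ when $T\ge\gamma-\ell/(\omega_0+\omega_1)$. Since $Q$ is log-concave, $Q(x+\Delta)\le Q(x)e^{-\lambda(x)\Delta}$ for all real Δ. The observer's errors therefore satisfy

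$$P_f\le Q(x)\,\mathbb E_0e^{s\ell}=Q(x)/\Gamma,\qquad P_m\le Q(y)\,\mathbb E_1e^{-(1-s)\ell}=Q(y)/\Gamma.$$

Now apply Lemma 2 to the conditional problem given $T$. Since $\mathbb E\min(c_0,c_1L)\le\min(c_0,c_1)$, removing the conditional means cannot lower the Bayes risk. After integrating over $T$, we see that $R$ is at most the auxiliary observer's risk:

$$R(c_0,c_1)\le[c_0Q(x)+c_1Q(y)]/\Gamma\quad\text{for all }c_0,c_1>0.$$

The error pairs of tests based on $\mathbf u$ form a compact convex set. If none were componentwise at most $(Q(x),Q(y))/\Gamma$, a separating line would contradict this inequality.

*Part ii):* Write $s=s_*$ and $\sigma_j=\sigma_j(\mathbf w_s)$. Since $h$ is strictly concave and vanishes at 0 and 1, we have $0<s<1$ and $h'(s)=0$. Thus $x_s=y_s=:d$, and (8) gives $P_{\rm lin}=Q(d)$. The upper bound in (15) is (11). The relation $d=s\sigma_0=(1-s)\sigma_1$ gives $\omega_0/(\omega_0+\omega_1)=s$, so the lower bound follows from part i).

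Replacing $\boldsymbol\mu$ by $r\boldsymbol\mu$ changes $h$ to $r^2h$ and $d$ to $rd$, and leaves $s$ and $\Gamma_*$ unchanged. By (17)–(19), with $z=s+i\tau$,

$$P_{\rm LRT}\ge R(1-s,s)=\frac{e^{-r^2d^2/2}}{2\pi}\int_{-\infty}^\infty\frac{(1-s)^{1-z}s^zM(z)}{z(1-z)}\,e^{-r^2G(z)/2}\,d\tau.$$

The fraction in the integrand is continuous and integrable, because $|M(z)|\le M(s)$. From (17),

$$G(s+i\tau)=K\tau^2+O(|\tau|^3),\qquad K=\mathbf w_s^T\boldsymbol\Sigma_0\boldsymbol\Sigma(s)^{-1}\boldsymbol\Sigma_1\mathbf w_s,$$

and $\operatorname{Re}G(s+i\tau)\ge C\tau^2/(1+\tau^2)$ for some $C>0$. The range $|\tau|>1$ thus contributes an exponentially small amount to the integral. On the remaining range, rescale τ by $r$ and use dominated convergence. As $r\to\infty$,

$$R(1-s,s)\sim\frac{M(s)\,e^{-r^2d^2/2}}{s^{1-s}(1-s)^s\,r\sqrt{2\pi K}}\sim\frac{Q(rd)}{\Gamma_*}.$$

The last step uses $s^{1-s}(1-s)^s=d/(\sigma_0^{1-s}\sigma_1^s)$ and $\Gamma_*=\sqrt K/(M(s)\sigma_0^{1-s}\sigma_1^s)$. Hence $\limsup P_{\rm lin}/P_{\rm LRT}\le\Gamma_*$, and (15) completes the proof. ■
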